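# Multi-Join Cardinalities Characterize the Relational Statistics That Can Be Streamed in Logarithmic Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Systems that monitor changing relations often have to answer queries from a summary of a few machine words. The AMS sketch estimates the size of a join from such a summary. A line of work leading to the convolution sketches of Heddes, Nunes, Givargis and Nicolau extended this to every multi-join query. We prove a converse. Consider any real-valued function of a database that is invariant under renaming values and uniformly continuous in the $\ell_2$ norm of the frequencies. The best error attainable by one-pass algorithms that support deletions and use logarithmic space is exactly the uniform distance from this function to the linear span of the multi-join cardinalities. The result holds for every relational schema, including graphs and hypergraphs. It covers non-linear and non-uniform algorithms, and it remains true when frequencies never become negative. For these functions, convolution sketches therefore match every logarithmic-space algorithm, and an impossibility proof only requires databases with nearly equal join sizes.

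**Keywords:** cardinality estimation, sketching, turnstile streams, zero-one laws

## 1 Introduction

The relations in a running system change continuously, and many decisions about them are made from a summary far smaller than the data. A query optimizer, for instance, chooses a join order from estimated sizes of intermediate results. The most economical summaries that absorb both insertions and deletions keep a constant number of counters, and hence logarithmically many bits. This paper asks what such a summary can reveal about a database.

The classical example is the *AMS sketch* [3]. It estimates the size of a two-way join, with error proportional to the $\ell_2$ norms of the two frequency vectors [2]. The *Count sketch* [9] gives the same guarantee with faster updates, and Dobra et al. [13] extended the AMS sketch to acyclic multi-join queries. Heddes et al. [14] combined these two advances by convolving Count sketches, and later covered cyclic queries as well [15]. Every fixed multi-join query can thus be estimated, to any fixed accuracy relative to the norms of its relations, in logarithmic space.

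This raises the question of how the list of supported queries continues. A sketch designer can also use subsampling, heavy-tailed projections, modular counters and non-linear decoding, none of which has an evident connection to joins. Existing zero-one laws do not settle the question, because they treat particular families, such as sums over the coordinates of one vector [7, 8] or symmetric norms [5].

We show that, in the error regime of these sketches, the list is complete. Call a function of a database a *statistic* if it ignores the names of values and is uniformly continuous in $\ell_2$.

> A statistic can be estimated to every fixed accuracy in logarithmic space, under insertions and deletions, if and only if it is a uniform limit of linear combinations of multi-join cardinalities.

Theorem 3.1 also gives the optimal error when this condition fails. It is half the largest gap in the statistic between databases that join sizes cannot distinguish. For example, the size of a two-way join can be estimated to any fixed accuracy. For its degree-sequence upper bound, however, no logarithmic-space algorithm has smaller worst-case error than a constant guess.

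The core of the proof shows that any logarithmic-space algorithm can be replaced by a fixed function of finitely many AMS-like counters. The moments of these counters are combinations of join sizes. Moments alone need not determine their distribution, and we overcome this by tracking a chain of conditional second moments.

## 2 Background

This section fixes the model, states the two published theorems that we use, and reviews related work. Table 1 collects the notation.

**Table 1. Notation**

| Symbol | Definition |
|---|---|
| $[n]=\{0,\dots,n-1\}$ | Finite domain of values |
| $R_0,\dots,R_{r-1}$ | Relations, each of arity between $1$ and $d$ |
| $F(t)$, $F_k$ | Frequency of tuple $t$; frequency tensor of $R_k$ |
| $\mathbb B$, $\mathbb B_n$ | Normalized databases; those with values in $[n]$ |
| $N$ | Number of possible tuples over $[n]$ |
| $Q(F)$ | Cardinality of the join query $Q$ |
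| $\Pi$, $\Pi_t$ | Sketching matrix; its column for tuple $t$ |
| $T$, $M$, $s$ | Stream length, frequency scale, number of words or measurements |

### 2.1 Streaming data

Fix a schema $R_0,\dots,R_{r-1}$. All attributes take values in the common domain $\mathbb N$, so a graph is a single binary relation. A *tuple* includes the name of its relation. A *database* $F$ assigns real frequencies to tuples, only finitely many of them nonzero.

We treat two settings together, and the main theorem holds in each.

- **General turnstile.** The set $\mathbb B$ consists of all databases with $\|F_k\|_2\le1$ for every $k$.
- **Strict turnstile.** The set $\mathbb B$ consists of the nonnegative databases among these, and streams keep all frequencies nonnegative at all times.

**Definition 2.1 (Statistic).** A *statistic* is a function $f:\mathbb B\to\mathbb R$ that is uniformly continuous in $\ell_2$ and is unchanged when a permutation of $\mathbb N$ is applied to all values.

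Examples include join sizes, the largest frequency, singular values, low-rank approximation errors, and the $\ell_2$ distance to any nonempty class of databases closed under renaming.

A stream is a sequence of updates $(t,\pm1)$ applied to the empty database. An algorithm with $b$ bits of memory is a distribution over finite automata that have at most $2^b$ states and an output for each state. Randomness and computation are thus free.

**Definition 2.2 (Streaming error).** Let $\epsilon_{\rm str}(f)$ be the infimum of the $\epsilon$ for which some integer $s$ has the following property. For all integers $n\ge2$ and $T\ge M\ge1$, there is an algorithm with $s\log_2(nT)$ bits whose output $X$ satisfies
$$\mathbb E\,|X-f(F/M)|\le\epsilon$$
on every stream of at most $T$ updates over $[n]$ whose final database $F$ has $F/M\in\mathbb B$.

### 2.2 Linear sketching

A linear sketch with $s$ measurements is a random pair $(\Pi,\varphi)$, where $\Pi\in\mathbb R^{s\times N}$ and $\varphi:\mathbb R^s\to\mathbb R$ is measurable. Its estimate is $\varphi(\Pi F)$. The measurements may have unlimited precision.

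**Definition 2.3 (Sketching error).** Let $\epsilon_{\rm lin}(f)$ be the infimum of the $\epsilon$ for which some integer $s$ has the following property. For every $n$, there is a linear sketch with $s$ measurements such that $\mathbb E|\varphi(\Pi F)-f(F)|\le\epsilon$ for all $F\in\mathbb B_n$.

### 2.3 Multi-join with Count sketches

A *join query* $Q$ is a finite list of atoms $R_{k_1}(x_1),\dots,R_{k_p}(x_p)$. Each $x_i$ is a tuple of variables, and every variable occurs in at least two atoms. Self-joins, cycles and repeated atoms are allowed. The cardinality of the query is
$$Q(F)=\sum_{\theta:\ \text{variables}\to\mathbb N}\ \prod_{i=1}^pF_{k_i}(\theta(x_i)).$$
The empty query has value $1$. The condition on variables agrees with [14], where frequency tensors are indexed by joined attributes only.

A variable shared by $j$ atoms can be expressed by $j-1$ pairwise equalities. Let $E$ be the set of all these equalities. Merging atoms one at a time and applying Cauchy–Schwarz gives $|Q(F)|\le\prod_i\|F_{k_i}\|_2$, so $|Q|\le1$ on $\mathbb B$.

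**Theorem 2.1 (Convolution sketch).** For every join query $Q$ and every $m$, there is a linear sketch with $m$ counters per atom whose estimate $X$ satisfies
$$\mathbb E[X]=Q(F),\qquad \operatorname{Var}(X)\le\frac{3^{|E|}}m\prod_i\|F_{k_i}\|_2^2 .$$
It uses only 2-wise and 4-wise independent hash functions. A unit update changes at most one counter per atom, by $\pm1$.

*Proof.* See Theorem 3.1 of [14] for acyclic queries, and Section 4.1 and Lemma 6 of [15] for general queries. A variable repeated within an atom acts as a filter, which cannot increase the norm. ∎

A *join polynomial* is a finite linear combination of join cardinalities. Join polynomials are closed under products, since queries on disjoint variables can be concatenated. Two sequences $(F^i)$ and $(G^i)$ in $\mathbb B$ are *join-equivalent* if $Q(F^i)-Q(G^i)\to0$ for every $Q$. For a bounded function $h$ on $\mathbb B$, define
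$$\epsilon_{\rm join}(h)=\inf_{P}\ \sup_{F\in\mathbb B}|h(F)-P(F)|,\qquad \operatorname{gap}(h)=\sup\ \limsup_i|h(F^i)-h(G^i)|.$$
The infimum is over join polynomials, and the last supremum is over join-equivalent sequences.

### 2.4 Exchangeable arrays

For a sequence $a=(a_1,\dots,a_j)$ of distinct values and $I\subseteq\{1,\dots,j\}$, write $a(I)=\{a_i:i\in I\}$. Let $\xi_S$, for finite $S\subset\mathbb N$, be independent and uniform on $[0,1]$.

**Theorem 2.2 (Aldous–Hoover).** Let $(X_a)$ be random elements of a Polish space, indexed by the nonempty sequences of at most $d$ distinct values. Suppose that their joint law is invariant under finite permutations of $\mathbb N$. Then there are measurable functions $g_1,\dots,g_d$ such that $(X_a)$ has the same joint law as the array with entries $g_j\big((\xi_{a(I)})_{I\subseteq\{1,\dots,j\}}\big)$, where $j$ is the length of $a$.

*Proof.* See Theorem 7.22 of Kallenberg [21]. ∎

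### 2.5 Other related work

Braverman and Ostrovsky [8] and Braverman et al. [7] proved zero-one laws for sums $\sum_a g(F(a))$. Wang [26] and Pettie and Wang [24] built general sketches for such sums from harmonic analysis and Lévy processes. Characterizations are also known for symmetric norms [5], distance estimation in normed spaces [4], constraint satisfaction [10], and subgraph counting at bounded degree [19]. Most of these results allow more space than ours, but each restricts the form of the function.

The closest analogue of our theorem is in property testing. Borgs et al. [6] showed that a parameter of dense graphs can be estimated from a sample of constant size exactly when it is continuous in the homomorphism densities; see also [1]. Levin and Chandrasekaran [22] study related sampling questions for functions defined in all dimensions. The law of a sample is given directly by subgraph densities. A streaming algorithm reads the entire input and may retain an arbitrary function of it, so there the connection to counts has to be proved.

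Reductions from turnstile algorithms to linear sketches were given by Li, Nguyen and Woodruff [23] and by Hosseini, Lovett and Yaroslavtsev [16]. Kallaugher and Price [20] showed their limits. Jiang, Liu and Yu [17] treat polynomial-length streams and, for smooth problems, obtain a number of measurements proportional to the number of words. Our Lemma 3.3 is a variant of these results, proved here in the form we need. It uses the conditioning argument of [16] and an entropy argument in the style of Kaimanovich and Vershik [18].

The new steps are Lemmas 3.4 and 3.5. Their proofs use the Hoeffding decomposition and decoupling by random partition [12]. They also use a successive determinacy argument related to the fibre criteria for multivariate moment problems [25].

## 3 Method

We first explain why join sizes appear in a general sketch. We then define the counters through which the reduction passes, and state the main theorem.

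### 3.1 Key insight for recovering joins from a sketch

Let $F$ be a symmetric binary relation with zero diagonal. Give each value an independent random sign $\chi(a)$, and consider the counter $Y=\sum_{a\ne b}F(a,b)\chi(a)\chi(b)$. Its second and third moments are
$$\mathbb E[Y^2]=2\sum_{a,b}F(a,b)^2,\qquad \mathbb E[Y^3]=8\sum_{a,b,c}F(a,b)F(b,c)F(c,a).$$
Both are multiples of join sizes. Higher moments behave in the same way, because a term vanishes whenever some value occurs in only one of its tuples.

Such identities are normally used to estimate joins from counters. We use them in the opposite direction, to show that databases with the same join sizes give counters with the same distribution.

There are two obstacles. First, a general algorithm need not keep counters of this kind. Second, equal moments do not imply equal distributions. For a ternary relation, a counter can converge to a product of three independent Gaussians, whose law is not determined by its moments.

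### 3.2 General formulation by example

The *shape* of a tuple consists of its relation name and the pattern of equalities among its entries. Within a shape, we identify a tuple $t$ with the sequence $(a_1,\dots,a_j)$ of its distinct values, in order of first appearance. For example, $R_0(7,2,7)$ has shape $R_0(x,y,x)$ and sequence $(7,2)$.

Let $w_0=1,w_1,w_2,\dots$ be the Walsh functions. They take the values $\pm1$ and form an orthonormal basis of $L^2[0,1]$. For a shape with $j$ values, an *index* $\alpha$ assigns an integer $\alpha_I\ge0$ to each nonempty $I\subseteq\{1,\dots,j\}$. It defines the sign
$$\chi_\alpha(t)=\prod_{I\neq\emptyset}w_{\alpha_I}(\xi_{t(I)}).$$
The index is *covering* if every position belongs to some $I$ with $\alpha_I\ne0$.

**Definition 3.1 (Sign counter).** A *sign counter* is a sum $Y(F)=\sum_tF(t)\chi_\alpha(t)$ over all tuples of one shape, with $\alpha$ covering.

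The counter of Section 3.1 has $\alpha_{\{1\}}=\alpha_{\{2\}}=1$ and $\alpha_{\{1,2\}}=0$. Taking only $\alpha_{\{1,2\}}$ nonzero gives an independent sign to each unordered pair. The reduction has three stages.

*Linearization.* We feed the algorithm many random blocks of insertions. A small memory can constrain a typical block in only a few directions, so the output is nearly constant along all other directions.

*Normalization.* We add a little nonnegative noise, rename the values at random, and let the domain grow. In the limit, the columns of the sketch form an exchangeable array. The noise forces all non-covering terms in their Walsh expansions to vanish, which leaves sign counters.

*Identification.* We reveal the signs in finitely many rounds and record the conditional second moment of the counters after each round. Each recorded quantity has exponential tails once its predecessor is bounded. The mixed moments of this longer vector determine its law, and they are still join polynomials.

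The converse direction is Algorithm 1.

**Algorithm 1. General estimation procedure**

1. Choose a join polynomial $\sum_Qc_QQ$ that approximates $f$ on $\mathbb B$.
2. Maintain a convolution sketch of size $m$ for each query in the sum.
3. Obtain the estimates $X_Q$ and return $\sum_Qc_QX_Q/M^{p(Q)}$, where $p(Q)$ is the number of atoms of $Q$.

### 3.3 Analysis

**Theorem 3.1.** For every schema and every statistic $f$, in both the general and the strict turnstile setting,
$$\epsilon_{\rm str}(f)=\epsilon_{\rm lin}(f)=\epsilon_{\rm join}(f)=\tfrac12\operatorname{gap}(f).$$
Algorithm 1 attains every error above this value. Its number of counters is independent of the domain size and the stream length.

The theorem follows from four lemmas, which are proved in Appendix A.

**Lemma 3.2.** Every bounded $h:\mathbb B\to\mathbb R$ satisfies $\epsilon_{\rm join}(h)=\frac12\operatorname{gap}(h)$.

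**Lemma 3.3 (Linearization).** Every statistic satisfies $\epsilon_{\rm lin}(f)\le\epsilon_{\rm str}(f)$.

**Lemma 3.4 (Normalization).** Let $f$ be a statistic and let $\epsilon>\epsilon_{\rm lin}(f)$. There are a finite vector $Y=(Y_1,\dots,Y_K)$ of sign counters and a bounded Lipschitz function $\Psi$ such that $|\mathbb E\Psi(Y(F))-f(F)|\le\epsilon$ for all $F\in\mathbb B$.

**Lemma 3.5 (Identification).** For every finite vector $Y$ of sign counters and every bounded Lipschitz $\Psi$, the function $F\mapsto\mathbb E\Psi(Y(F))$ has gap zero.

*Proof of Theorem 3.1.* By Theorem 2.1, Algorithm 1 estimates its join polynomial with expected error at most $\sum_Q|c_Q|\,(3^{|E(Q)|}/m)^{1/2}$. This is arbitrarily small when $m$ is a large constant power of two. Each counter takes $O(\log(nT))$ bits, as does each hash seed. Hence $\epsilon_{\rm str}(f)\le\epsilon_{\rm join}(f)$.

For $\epsilon>\epsilon_{\rm lin}(f)$, Lemmas 3.4 and 3.5 place $f$ within $\epsilon$ of a function with gap zero. Thus $\operatorname{gap}(f)\le2\epsilon$. Together with Lemmas 3.2 and 3.3, this gives
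$$\epsilon_{\rm lin}(f)\le\epsilon_{\rm str}(f)\le\epsilon_{\rm join}(f)=\tfrac12\operatorname{gap}(f)\le\epsilon_{\rm lin}(f).\qquad∎$$

The value is unchanged if we require error at most $\epsilon$ with probability $2/3$. The median trick and clipping turn that guarantee into expected error arbitrarily close to $\epsilon$. Conversely, the output of Algorithm 1 concentrates around its join polynomial.

## 4 Applications

Theorem 3.1 reduces questions about algorithms to calculations with join sizes. For instance, the largest singular value $\sigma$ of a binary relation in $\mathbb B$ satisfies $\sigma^{2p}\le\operatorname{tr}((FF^\top)^p)\le\sigma^{2p-2}$ for every $p$. The middle term is a cycle query, so $\sigma$ has gap zero. This section uses the criterion in the other direction.

### 4.1 Pessimistic cardinality bounds

For two unary relations, the *degree sequence bound* [11] on their join is $\mathrm{DSB}(F)=\sum_aF_0^\downarrow(a)F_1^\downarrow(a)$. The arrow sorts absolute frequencies in decreasing order. Sorting is a contraction in $\ell_2$, so this is a statistic with values in $[0,1]$.

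**Corollary 4.1.** $\epsilon_{\rm str}(\mathrm{DSB})=1/2$, which is the error of always answering $1/2$.

*Proof.* Let $F^i_0$ and $F^i_1$ be flat unit vectors on disjoint sets of $i$ values. Define $G^i$ in the same way, but with $G^i_1$ spread over $i^2$ values. The bound is $1$ on $F^i$ and $i^{-1/2}$ on $G^i$.

Every query is a product of connected queries, which here have the form $\sum_aF_0(a)^uF_1(a)^v$ with $u+v\ge2$. On both sequences, such a sum equals $1$ for $(u,v)\in\{(2,0),(0,2)\}$ and tends to $0$ otherwise. The sequences are therefore join-equivalent, and the gap is $1$. ∎

### 4.2 Additive aggregates

Like the second frequency moment, many aggregates add over databases with disjoint sets of values and scale quadratically with the frequencies. Among these, only the inner products already handled by the AMS sketch can be streamed in logarithmic space.

**Corollary 4.2.** Suppose that $f$ is additive over databases with disjoint sets of values, satisfies $f(cF)=c^2f(F)$ for $c\ge0$, and restricts to a statistic on $\mathbb B$. Then $\epsilon_{\rm str}(f)=0$ if and only if $f$ is a linear combination of two-atom join cardinalities.

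*Proof.* Sufficiency follows from Theorem 3.1. Suppose that $f$ is not such a combination. By linear algebra, there are finitely many databases $G_l$ and reals $c_l$ with $\sum_lc_lQ(G_l)=0$ for all two-atom $Q$, but $\sum_lc_lf(G_l)\ne0$.

Let $G^+$ and $G^-$ be the disjoint unions of the databases $\sqrt{|c_l|}\,G_l$ over positive and negative $c_l$, respectively. Scale both into $\mathbb B$ by a common factor. They agree on all two-atom queries and differ on $f$.

Now replace each by $i$ disjoint copies of itself, scaled by $i^{-1/2}$. This preserves $f$ and the norms. It multiplies a connected query with $p$ atoms by $i^{1-p/2}$, which tends to zero for $p>2$. The resulting sequences are join-equivalent, so $\operatorname{gap}(f)>0$. ∎

Consequently, each of the following needs more than logarithmic space at some fixed accuracy, even in the strict turnstile setting:

- the sum $\sum_a\max_bF(a,b)^2$ of squared group maxima;
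- the maximum weight of a matching under the edge weights $F(a,b)^2$;
- the trace norm $\|F_0F_1\|_*$ of the product of two binary relations.

Each distinguishes some pair of edges with one common endpoint from a pair of disjoint edges. No two-atom query does so, because its two atoms have the same set of variables.

### 4.3 Limits of the characterization

*Cyclic queries are needed.* A six-cycle and two disjoint triangles agree on all acyclic queries, since both graphs are 2-regular on six vertices. They differ on the triangle query.

*Continuity is needed.* On nonnegative data, one counter computes $\min(1,\sum_aF(a))$. Yet the vectors with $i$ entries equal to $1/i$ are join-equivalent to zero.

*A positive gap implies no particular growth rate for the number of measurements.* For a unary relation, put
$$h_\tau(F)=\tau^{-1}\sum_a\big(1-\cos(\sqrt\tau F(a))\big)^2,\qquad f=\sup_ih_{\tau_i},$$
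where the $\tau_i\ge2$ are integers with $\tau_{i+1}\ge\tau_i^3$. Then $f$ is 4-Lipschitz. It is at least $(1-\cos1)^2$ on a flat unit vector with $\tau_i$ entries, and at most $4/\tau_i$ on one with $\tau_i^2$ entries. Hence its gap is positive.

Let each $P_a$ be the difference of two independent Poisson variables of mean $1/(2\tau)$. As in Lemma 1 of [26],
$$\mathbb E\cos\Big(\gamma\sum_aP_aF(a)\Big)=\exp\Big(-\tau^{-1}\sum_a\big(1-\cos\gamma F(a)\big)\Big).$$
For $\gamma\in\{\sqrt\tau,2\sqrt\tau\}$ the exponent lies in $[-2,0]$. Since $(1-\cos y)^2=2(1-\cos y)-\frac12(1-\cos2y)$, each $h_\tau$ can be estimated from $O_\epsilon(1)$ measurements. On the domain $[n]$ we have $h_\tau\le4n/\tau$, so only the terms with $\tau_i\le4n/\epsilon$ matter. Their number can be made to grow arbitrarily slowly with $n$.

## 5 Conclusion

For renaming-invariant, $\ell_2$-continuous statistics, multi-join cardinalities capture exactly what logarithmic-space turnstile algorithms can estimate. Convolution sketches approach the optimal error for every such statistic, and join-equivalent databases certify that this error cannot be lowered.

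The proof uses compactness, so it does not bound the size of the join polynomial needed for a given accuracy. It also leaves open the corresponding characterizations for several passes and for streams without deletions.

## Appendix A. Proofs

A statistic is bounded, because it is uniformly continuous on a bounded convex set. We rescale so that $|f|\le1$ and clip all outputs to $[-1,1]$. Given $\eta>0$, choose $\rho\in(0,1/4)$ such that
$$\|F-F'\|_2\le4\rho\sqrt r\quad\Longrightarrow\quad|f(F)-f(F')|\le\eta. \tag{1}$$
At most $D=rd^d$ tuples have any given set of values. We write $\mathrm{TV}$ for total variation distance.

### A.1 Proof of Lemma 3.2

A join polynomial has gap zero, so $\operatorname{gap}(h)\le2\epsilon_{\rm join}(h)$.

For the converse, map $F$ to $J(F)=(Q(F))_Q$. This is a point in a countable product of copies of $[-1,1]$. The closure $\mathcal K$ of $J(\mathbb B)$ is compact and metrizable.

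Fix $\eta>0$. Every $x\in\mathcal K$ has an open neighborhood $U_x$ such that $h$ oscillates by at most $\operatorname{gap}(h)+\eta$ on $J^{-1}(U_x)$. Otherwise, shrinking neighborhoods would give join-equivalent sequences that contradict the definition of the gap. Let $c_x$ be the midpoint between the infimum and the supremum of $h$ on $J^{-1}(U_x)$.

Take a finite subcover and a continuous partition of unity $(\lambda_x)$ subordinate to it. The continuous function $g=\sum_xc_x\lambda_x$ satisfies $|g\circ J-h|\le(\operatorname{gap}(h)+\eta)/2$. By the Stone–Weierstrass theorem, $g$ is uniformly approximated by polynomials in finitely many coordinates. Composed with $J$, these are join polynomials. ∎

### A.2 Proof of Lemma 3.3

Suppose that $s$ words give error $\epsilon$ in Definition 2.2. We show that $14s+4$ measurements give error $\epsilon+2\eta$ for every $n$.

Fix $n$, and hence $N$, and let an integer $q$ tend to infinity. Asymptotic notation may depend on everything except $q$. Use the algorithm for $M=q^2$ and $T=q^6$. For large $q$, it has at most $q^{7s}$ states.

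**Random blocks.** Let $X_1,\dots,X_{q^4}$ be independent and uniform on $[q]^N$, and let $W$ be their sum. Insert these blocks one after another, each in a canonical order. Let $\tau$ consist of the automaton and its state after each block. Conditional on $\tau$, the blocks are independent, and $X_i$ is uniform on the set $A_i$ of blocks that cause the observed $i$th transition.

To reach a target $z\in\mathbb Z^N$, continue with a canonical shortest update sequence for $z-W$. The output is $g_\tau(z-W)$ for some function $g_\tau:\mathbb Z^N\to[-1,1]$. If $z/M\in\mathbb B$, the stream has length at most $2Nq^5+NM\le T$. It stays nonnegative whenever $z\ge0$. Hence
$$\mathbb E\,|g_\tau(z-W)-f(z/M)|\le\epsilon\qquad\text{whenever }z/M\in\mathbb B. \tag{2}$$

**Many shifts barely change $W$.** By conditional independence,
$$\sum_iI(X_i;W\mid\tau)\le H(W)\le5N\ln q.$$
Fix an $i$ whose term is at most $5Nq^{-4}\ln q$. For $x\in A_i$, let $\Delta_\tau(x)$ be the total variation distance between the laws of $W-X_i+x$ and $W$, conditional on $\tau$. Pinsker's inequality gives $\mathbb E\Delta_\tau(X_i)^2=O(q^{-4}\ln q)$. So with probability $1-o(1)$, the block $X_i$ lies in
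$$A=\{x\in A_i:\Delta_\tau(x)\le q^{-7/4}\}.$$

Given the automaton and the preceding state, the next state splits $[q]^N$ into at most $q^{7s}$ classes. Therefore $|A_i|\ge q^{N-7s-1}$ with probability at least $1-1/q$. Call $\tau$ *good* if $|A|\ge q^{N-7s-2}$. The two bounds show that $\tau$ is good with probability $1-o(1)$.

Let $|z|_\tau=\mathrm{TV}(W+z,W)$, again conditional on $\tau$. This function of $z$ is symmetric and subadditive. For $x,x'\in A$, both $W-x$ and $W-x'$ are within $q^{-7/4}$ of $W-X_i$ in law. Hence
$$|a|_\tau\le2q^{-7/4}\qquad\text{for all }a\in A-A. \tag{3}$$

**These shifts span almost all directions.** Fix a good $\tau$. Choose $a_1,a_2,\dots\in A-A$ greedily, each at the largest possible distance $h_l$ from the span of its predecessors. Stop when this distance would fall below $\sqrt q$. Let $V$ be the span of the $j$ chosen vectors.

The set $A$ has diameter $O(q)$ and lies within $\sqrt q$ of a translate of $V$. Placing a unit cube at each of its points and comparing volumes gives $|A|=O(q^{j+(N-j)/2})$. For large $q$, it follows that $N-j\le14s+4$.

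Let $v=\sum_lc_la_l\in V$ have norm $O(M)$, and let $(e_l)$ be the Gram–Schmidt basis of $(a_l)$. The greedy choice gives $|\langle a_{l'},e_l\rangle|\le h_l$ for all $l'$. Taking the inner product of $v$ with $e_l$ yields
$$|c_l|\le\|v\|_2/\sqrt q+\sum_{l'>l}|c_{l'}|.$$
Thus every $c_l$ is $O(q^{3/2})$. By (3), the integer vector $z_v=\sum_l\lfloor c_l\rfloor a_l$ satisfies
$$\|z_v-v\|_2=O(q),\qquad |z_v|_\tau=O(q^{-1/4}). \tag{4}$$

**The sketch.** Let $U$ be independent and uniform on $\{0,\dots,\lfloor\rho M/\sqrt N\rfloor\}^N$. For $x\in\mathbb R^N$, define
$$G_\tau(x)=\mathbb E\big[g_\tau\big(\lfloor(1-2\rho)Mx\rfloor+U-W\big)\,\big|\,\tau\big].$$
For $x\in\mathbb B_n$ and large $q$, the point $(\lfloor(1-2\rho)Mx\rfloor+U)/M$ belongs to $\mathbb B_n$ and is within $4\rho\sqrt r$ of $x$. By (1) and (2), $\mathbb E|G_\tau(x)-f(x)|\le\epsilon+\eta$.

For good $\tau$, let $x'$ be the projection of $x$ onto $V^\perp$, and apply (4) to $v=(1-2\rho)M(x-x')$. The rounded vectors in $G_\tau(x)$ and $G_\tau(x')$ differ by $z_v$ plus an integer vector of norm $O(q)$. The first shift changes the law of $W$ by $o(1)$. The second changes the law of $U$ by $O(q/M)=o(1)$. Hence $|G_\tau(x)-G_\tau(x')|=o(1)$, uniformly over $x\in\mathbb B_n$ and good $\tau$.

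The linear sketch samples $\tau$, measures $x'$, and returns $G_\tau(x')$. It returns $0$ if $\tau$ is not good. It uses at most $14s+4$ measurements and has error $\epsilon+\eta+o(1)$. ∎

### A.3 Proof of Lemma 3.4

Choose $\epsilon_0<\epsilon$ and $s$ such that, for every $n$, some sketch $(\Pi,\varphi)$ with $s$ measurements has error at most $\epsilon_0$. Set $\eta=(\epsilon-\epsilon_0)/4$.

A *line* is the set of all tuples of one shape whose sequences agree outside one specified position. Over $[n]$, with $n>d$, a shape with $j$ values has $n_j=n(n-1)\cdots(n-j+1)$ tuples. Each of them lies on $j$ lines, and each line contains $n-j+1$ tuples.

**Nonnegative noise.** Let $H$ be the matrix with $N$ rows and with one column for each tuple and each line. That column is the corresponding indicator vector divided by $\sqrt{n_j}$. The columns for tuples ensure that $H$ has full row rank.

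Let $u$ have independent entries with density $p(x)=x^2e^{-x}/2$ on $x\ge0$. Each entry has second moment $12$. So $\mathbb E\|Hu\|_2^2$ is at most $12(d+1)^2$ times the number of shapes. We can therefore fix $\beta>0$, independent of $n$, such that $Z=\beta Hu$ has norm at most $\rho$ with probability at least $1-\eta$. On that event, $(1-\rho)F+Z\in\mathbb B_n$ for all $F\in\mathbb B_n$. By (1),
$$\big|\mathbb E\varphi\big(\Pi((1-\rho)F+Z)\big)-f(F)\big|\le\epsilon_0+3\eta. \tag{5}$$

A direct calculation gives $\|(\sqrt p)'\|_2^2=1/4$, and hence $\|\sqrt{p(\cdot-x)}-\sqrt p\|_2^2\le x^2/4$. This squared distance is subadditive over product measures, and its square root bounds total variation. Thus, for every vector $h$,
$$\mathrm{TV}(u+h,u)\le\|h\|_2/2. \tag{6}$$

**Rescaling the measurements.** Delete linearly dependent rows of $\Pi$. Then multiply on the left by an invertible matrix so that $O=\beta\Pi H$ has orthonormal rows. Both changes can be absorbed into $\varphi$. Define
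$$\psi(y)=\mathbb E_u\,\varphi\big((1-\rho)y+Ou\big)=\mathbb E_u\,\varphi\big(O(u+(1-\rho)O^\top y)\big).$$
By (6), $\psi$ is 1-Lipschitz. Pad $\Pi$ with zero rows, which $\psi$ ignores, so that it again has $s$ rows. The squared Frobenius norm of $\Pi H$ is at most $C=s/\beta^2$.

Compose $\Pi$ with a uniformly random permutation of $[n]$. This preserves the last bound. Since $f$ is invariant under renaming, (5) becomes
$$|\mathbb E\psi(\Pi F)-f(F)|\le\epsilon_0+3\eta. \tag{7}$$
The joint law of $\psi$ and the columns $\Pi_t$ is now invariant under permutations of $[n]$.

Summing over the columns of $H$ for the tuples of one shape gives $\mathbb E\|\Pi_t\|_2^2\le C$. Summing over its columns for the lines of one shape and one position gives
$$\mathbb E\|\Pi_t\|_2^2+(n-j)\,\mathbb E\langle\Pi_t,\Pi_{t'}\rangle\le C$$
for distinct $t,t'$ on such a line. Therefore any $m$ distinct tuples on a line satisfy
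$$\mathbb E\|\Pi_{t_1}+\dots+\Pi_{t_m}\|_2^2\le Cm+\frac{Cm^2}{n-d}. \tag{8}$$

**Passing to the limit.** Set $\Pi_t=0$ for tuples that use a value outside $[n]$. The 1-Lipschitz functions $\mathbb R^s\to[-1,1]$ form a compact metrizable space under locally uniform convergence. Each column has second moment at most $C$. The laws of $(\psi,(\Pi_t)_t)$ are therefore tight in the product topology.

Take a subsequential weak limit as $n\to\infty$, and keep the same notation. The limit is invariant under all finite permutations of $\mathbb N$. For fixed $F$, the quantity $\psi(\Pi F)$ is a bounded continuous function of $(\psi,\Pi)$, so (7) holds for every $F\in\mathbb B$. By lower semicontinuity, (8) holds with right-hand side $Cm$.

**Expansion in signs.** Apply Theorem 2.2 to the array whose entry at $a$ lists $\psi$ and the columns of all tuples with sequence $a$. Then $\psi$ is almost surely a function of $(\xi_\emptyset,\xi_{\{0\}})$, and also a function of $(\xi_\emptyset,\xi_{\{1\}})$. It is therefore a function of $\xi_\emptyset$ alone.

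Each column is square integrable. For a tuple $t$ of shape $\sigma$, it thus has an $L^2$ expansion
$$\Pi_t=\sum_\alpha c_{\sigma,\alpha}(\xi_\emptyset)\,\chi_\alpha(t)$$
with coefficients in $\mathbb R^s$.

Suppose that $\alpha$ leaves some position uncovered. Take $m$ tuples of shape $\sigma$ that differ only in that position. They all have the same sign $\chi_\alpha$, so its coefficient in the sum of their columns is $m\,c_{\sigma,\alpha}$. Bessel's inequality and the limiting form of (8) give $m^2\,\mathbb E\|c_{\sigma,\alpha}\|_2^2\le Cm$ for every $m$. Hence $c_{\sigma,\alpha}=0$, and only covering indices remain.

**Truncation.** Two covering signs are orthogonal whenever their tuples have different sets of values. Indeed, a value that belongs to only one of the tuples lies in a set $S$ that contributes a mean-zero factor to only one of the signs.

Obtain $\Pi'$ by keeping finitely many indices for each shape. Grouping tuples by their sets of values gives
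$$\mathbb E\|(\Pi-\Pi')F\|_2^2\le D\,\|F\|_2^2\,\max_t\mathbb E\|\Pi_t-\Pi'_t\|_2^2 .$$
The last expectation depends only on the shape of $t$. Keeping enough indices therefore makes the right-hand side at most $\eta^2$ throughout $\mathbb B$.

We can now write $\Pi'F=\sum_{i=1}^Kc_i(\xi_\emptyset)Y_i(F)$, where the $Y_i$ are sign counters independent of $\xi_\emptyset$. Set
$$\Psi(y)=\mathbb E\,\psi\Big(\sum_ic_i(\xi_\emptyset)\,y_i\Big).$$
This function is bounded, and it is Lipschitz because each $\mathbb E\|c_i\|_2$ is finite. Moreover, $\mathbb E\Psi(Y(F))=\mathbb E\psi(\Pi'F)$. By (7), this is within $\epsilon_0+4\eta=\epsilon$ of $f(F)$. ∎

### A.4 Proof of Lemma 3.5

Let $Y=(Y_1,\dots,Y_K)$, and let $B$ be the largest Walsh index that these counters use.

**Coloring.** Give each nonempty finite set $S$ an independent uniform color in $\{1,\dots,L\}$. Obtain $Y'$ from $Y$ by deleting a term $F(t)\chi_\alpha(t)$ whenever two of the sets $t(I)$ with $\alpha_I\ne0$ have the same color. Each term is deleted with probability at most $4^d/L$.

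Conditional on the colors, terms with different sets of values remain orthogonal. Each counter involves only one relation. For $F\in\mathbb B$, it follows that
$$\mathbb E\|Y-Y'\|_2^2\le KD\,4^d/L,\qquad \mathbb E\big[\|Y'\|_2^2\mid\text{colors}\big]\le KD .$$
Thus $\mathbb E\Psi(Y'(F))\to\mathbb E\Psi(Y(F))$ uniformly on $\mathbb B$ as $L\to\infty$. It suffices to prove the lemma for $Y'$ with $L$ fixed.

Let $\mathcal G_l$ be generated by all colors and by the $\xi_S$ of color at most $l$. Define
$$V_l=\mathbb E\big[\|Y'\|_2^2\mid\mathcal G_l\big]\quad(1\le l\le L),\qquad V_0=KD.$$
In particular, $V_L=\|Y'\|_2^2$.

**Conditional tails.** Condition on $\mathcal G_{l-1}$. Regard $Y'$ as an element of the Hilbert space of square-integrable $\mathbb R^K$-valued functions of the $\xi_S$ with color greater than $l$. Every surviving term contains at most one set of color $l$. So this element is a finite sum of the form
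$$u_0+\sum_{b=1}^B\ \sum_{S\text{ of color }l}w_b(\xi_S)\,u_{S,b},$$
where the vectors $u_0$ and $u_{S,b}$ are fixed by the conditioning. Its squared norm is $V_l$, and
$$\|u_0\|^2+\sum_{S,b}\|u_{S,b}\|^2=\mathbb E[V_l\mid\mathcal G_{l-1}]\le V_{l-1}.$$

For fixed $b$, the $w_b(\xi_S)$ are independent uniform signs. Khintchine's inequality in Hilbert space bounds the $L^{2p}$ norm of the inner sum by $(2p\sum_S\|u_{S,b}\|^2)^{1/2}$. The triangle inequality and Cauchy–Schwarz then give, for all integers $p\ge1$,
$$\mathbb E[V_l^p\mid\mathcal G_{l-1}]\le(C_1\,p\,V_{l-1})^p,\qquad C_1=2(B+1). \tag{9}$$
By iteration, every moment of $(V_1,\dots,V_L,Y')$ is bounded uniformly over $\mathbb B$.

**Mixed moments are join polynomials.** Form a copy of $Y'$ by resampling all $\xi_S$ of color greater than $l$. Then $V_l$ is the expected squared norm of this copy, conditional on the original variables and the colors.

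In a monomial in $(V_1,\dots,V_L,Y')$, use an independent resampling for each factor $V_l$. The expectation of the monomial becomes a finite sum of expectations of products of counters. Each of these has the form
$$\sum_{t_1,\dots,t_p}\kappa(t_1,\dots,t_p)\,F(t_1)\cdots F(t_p), \tag{10}$$
where $\kappa$ does not depend on $F$ and is invariant under renaming values.

Suppose that a value $a$ occurs in exactly one of $t_1,\dots,t_p$. The sign of that tuple is covering, so it contains a nonconstant Walsh function of a copy of $\xi_S$ for some $S\ni a$. No other factor involves any copy of $\xi_S$. Conditional on the colors, the product has mean zero, so $\kappa=0$.

There are finitely many lists $(t_1,\dots,t_p)$ up to renaming. Hence (10) is a finite linear combination of quantities $Q^{\rm inj}(F)$. Here $Q$ is a join query, and the superscript restricts its defining sum to injective assignments. We have
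$$Q=\sum_{\mathcal P}(Q/\mathcal P)^{\rm inj},$$
where $\mathcal P$ ranges over the partitions of the variables. The query $Q/\mathcal P$ identifies the variables in each block and keeps repeated atoms, so it is again a join query. By induction on the number of variables, $Q^{\rm inj}$ is a join polynomial. The same therefore holds for every mixed moment.

**Mixed moments determine the law.** Let $(F^i)$ and $(G^i)$ be join-equivalent. By the uniform moment bounds, every subsequence has a further subsequence along which the two laws of $(V_1,\dots,V_L,Y')$ converge weakly, together with all their moments. Call the limits $\mu$ and $\mu'$. By the preceding step, they have the same mixed moments. It remains to show that $\mu=\mu'$.

Both limits are supported on $\|Y'\|_2^2=V_L$. By (9) and lower semicontinuity, both satisfy
$$\mathbb E\big[V_l^p\,\mathbf 1(V_{l-1}<x)\big]\le(C_1px)^p\qquad\text{for all }x>0.$$
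Summing the exponential series shows that, under either law,
$$\mathbb E\big[e^{\gamma V_l}\,\mathbf 1(V_{l-1}<x)\big]<\infty\qquad\text{for }0<\gamma<1/(eC_1x). \tag{11}$$

We prove by induction on $l$ that
$$\int P\,\prod_{i=1}^l\mathbf 1(V_i\in E_i)\;d(\mu-\mu')=0 \tag{12}$$
for every polynomial $P$ in $(V_1,\dots,V_L,Y')$ and all bounded Borel sets $E_1,\dots,E_l$. The case $l=0$ is the equality of moments.

For the inductive step, fix $P$ and $E_1,\dots,E_{l-1}$. As a function of $E_l$, the left side of (12) defines a finite signed measure $\nu$ on $[0,\infty)$. The induction hypothesis, applied to $PV_l^p$, shows that every moment of $\nu$ is zero. By (11) and Cauchy–Schwarz, $|\nu|$ has a finite exponential moment. The Fourier transform of $\nu$ is therefore analytic in a strip around the real axis, and all its derivatives vanish at zero. Hence $\nu=0$, which proves (12).

Finally, take $l=L$ and $E_1=\dots=E_L=[0,x]$. On this event, $Y'$ is also bounded. The restrictions of $\mu$ and $\mu'$ to the event have compact support and equal moments, so they coincide. Letting $x\to\infty$ gives $\mu=\mu'$.

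Since $\Psi$ is bounded and continuous, $\mathbb E\Psi(Y'(F^i))-\mathbb E\Psi(Y'(G^i))\to0$. The gap is zero. ∎

## References

[1] N. Alon, E. Fischer, I. Newman, A. Shapira. A combinatorial characterization of the testable graph properties: it's all about regularity. STOC 2006.

[2] N. Alon, P. Gibbons, Y. Matias, M. Szegedy. Tracking join and self-join sizes in limited storage. PODS 1999.

[3] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. STOC 1996.

[4] A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. STOC 2015.

[5] J. Błasiok, V. Braverman, S. Chestnut, R. Krauthgamer, L. Yang. Streaming symmetric norms via measure concentration. STOC 2017.

[6] C. Borgs, J. Chayes, L. Lovász, V. Sós, K. Vesztergombi. Convergent sequences of dense graphs I. Advances in Mathematics 219, 2008.

[7] V. Braverman, S. Chestnut, D. Woodruff, L. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. PODS 2016.

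[8] V. Braverman, R. Ostrovsky. Zero-one frequency laws. STOC 2010.

[9] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.

[10] C.-N. Chou, A. Golovnev, M. Sudan, S. Velusamy. Sketching approximability of all finite CSPs. arXiv:2105.01161.

[11] K. Deeds, D. Suciu, M. Balazinska, W. Cai. Degree sequence bound for join cardinality estimation. ICDT 2023.

[12] V. de la Peña, E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

[13] A. Dobra, M. Garofalakis, J. Gehrke, R. Rastogi. Processing complex aggregate queries over data streams. SIGMOD 2002.

[14] M. Heddes, I. Nunes, T. Givargis, A. Nicolau. Convolution and cross-correlation of Count sketches enables fast cardinality estimation of multi-join queries. Proc. ACM Manag. Data 2(3), 2024.

[15] M. Heddes, I. Nunes, T. Givargis, A. Nicolau. Approximating tensor network contraction with sketches. arXiv:2603.07387, 2026.

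[16] K. Hosseini, S. Lovett, G. Yaroslavtsev. Optimality of linear sketching under modular updates. CCC 2019.

[17] C. Jiang, Y. Liu, H. Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. Preprint, 2026.

[18] V. Kaimanovich, A. Vershik. Random walks on discrete groups: boundary and entropy. Annals of Probability 11, 1983.

[19] J. Kallaugher, M. Kapralov, E. Price. The sketching complexity of graph and hypergraph counting. FOCS 2018.

[20] J. Kallaugher, E. Price. Separations and equivalences between turnstile streaming and linear sketching. STOC 2020.

[21] O. Kallenberg. *Probabilistic Symmetries and Invariance Principles*. Springer, 2005.

[22] E. Levin, V. Chandrasekaran. Any-dimensional learning by sampling. arXiv:2607.07680, 2026.

[23] Y. Li, H. Nguyen, D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC 2014.

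[24] S. Pettie, D. Wang. A unified construction of streaming sketches via the Lévy-Khintchine representation theorem. arXiv:2410.17426.

[25] M. Putinar, K. Schmüdgen. Multivariate determinateness. Indiana University Mathematics Journal 57, 2008.

[26] D. Wang. Harmonic decomposition in data sketches. arXiv:2403.15366.
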